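# Generic Limits to Rational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai and Lehrer (1993a) proved that rational learning leads to approximate equilibrium play in a repeated game. Levy (2015) gave a non-generic six-player game in which play nevertheless stays singular to that of every exact equilibrium, and asked whether generic games behave better. We show that for patient players this failure is the rule. In almost every game with two or more players that has a feasible, strictly individually rational payoff, it can occur at every discount factor close to one. In almost every other game, and in almost every game with sufficiently impatient players, learning always converges to exact equilibrium play. For each fixed discount factor, convergence can fail on an open set of two-player games. We also answer Levy's question on Bayesian games: with countably many types, convergence can fail almost surely at every type profile, while with finitely many types it must have positive probability.

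## 1 Introduction

In the rational learning model, each player of a discounted repeated game holds a belief about the strategies of the others, updates it by Bayes' rule, and plays a best reply. If actual play is absolutely continuous with respect to these beliefs, forecasts become correct (Blackwell and Dubins, 1962). Kalai and Lehrer (1993a) deduced that continuation play is eventually close to the play of an $\varepsilon$-equilibrium, and asked whether it must also approach the play of exact equilibria.

Most later work concerns the hypotheses of this theorem. Sandroni (1998) weakens them. Nachbar (1997) and Foster and Young (2001) show how demanding they are. Noguchi (2015), Norman (2022) and Wyeth et al. (2025) give settings in which Bayesian players do learn approximate equilibria. The work closest to ours is Levy (2015), which answered the question on exact equilibria in the negative, with examples having six and seven players. Their payoffs are specially chosen, so that a belief error of order $\delta^3$ changes play by order $\delta$. Levy left two questions open, and we know of no later work that settles them. Does convergence hold in generic games? In a Bayesian game, can it fail at every type profile?

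This paper shows that neither special payoffs nor many players are needed. With at least three patient players, Levy's conclusion holds in *every* game whose feasible, individually rational payoff set has non-empty interior. With two players the same is true unless that set is a particular rectangle, and this exception cannot be dropped. The Prisoner's Dilemma is covered, for example. Together with two convergence results, this classifies generic games at both ends of the range of discount factors.

For Bayesian games, the answer depends on the number of types. We give a two-player example with countably many types in which play is singular to every equilibrium of the true game, whichever type is drawn. We show that no such example has finitely many types.

From Levy (2015) we take the plan of separating rare belief errors by long deterministic stretches of play and then applying a Kakutani-type criterion. The mechanisms that prevent exact equilibria from imitating the play are different from his.

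Section 2 gives the model and results, and Section 3 an overview. Sections 4–7 prove the main theorem. Section 8 proves the convergence results. Section 9 treats a fixed discount factor, and Section 10 Bayesian games. Appendix A contains probabilistic tools, and Appendix B the proofs from Section 6.

## 2 The Rational Learning Model

The stage game $G$ has $N\ge2$ players, finite action sets $A^i$ with $|A^i|\ge2$, and payoffs $r:A=\prod_iA^i\to\mathbb R^N$. Write
$$m^i=\min_{x^{-i}\in\prod_{j\ne i}\Delta(A^j)}\max_{a^i}r^i(a^i,x^{-i}),\qquad M^i=\max_a r^i(a),$$
$$F=\operatorname{conv}r(A),\qquad F^*=\{v\in F: v\ge m\}.$$
In the repeated game $G^\infty$, actions are observed and the payoff is $(1-\beta)\sum_{t\ge1}\beta^{t-1}r(a_t)$, where $0<\beta<1$. *Equilibrium* means Nash equilibrium. Outside Sections 9 and 10 we rescale payoffs to lie in $[0,1]$.

A behavioural strategy profile $\sigma$ induces a measure $P_\sigma$ on plays. Its continuation after a history $h$ is $\sigma_h$. The history preceding stage $t$ is $h_t$. We use $\|\cdot\|$ for the total variation norm (the $\ell^1$ norm on a finite set), and identify a mixed action profile with its product distribution.

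We use the following facts of discounted dynamic programming throughout. Against fixed strategies of the others, a player's optimal continuation value is at least $m^i$. A strategy is a best reply if and only if, at each history it reaches with positive probability, it uses only actions attaining the maximum in the Bellman equation. In particular, if $\sigma$ is an equilibrium and $P_\sigma(h)>0$, then $\sigma_h$ is an equilibrium.

**Definition 2.1.** Let $\tau^{i,j}$ be a strategy of Player $j$, representing the belief of Player $i$ about $j$. Write $\tau=(\tau^{i,i})_i$ for the actual profile, $\tilde\tau^i=(\tau^{i,j})_j$, $P=P_\tau$ and $Q^i=P_{\tilde\tau^i}$. The array is a *learning process* if, for each $i$, $\tau^{i,i}$ is a best reply to $(\tau^{i,j})_{j\neq i}$ and $P\ll Q^i$. It has a *grain of truth* if each $dP/dQ^i$ is bounded.

**Definition 2.2.** A profile $\tau$, or a learning process with actual profile $\tau$,

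- *converges* if $\inf_\sigma\|P_{\tau_{h_t}}-P_\sigma\|\to0$ $P_\tau$-a.s., the infimum being over the equilibria of $G^\infty$;
- is *singular* if $P_{\tau_h}\perp P_\sigma$ for every history $h$ with $P_\tau(h)>0$ and every equilibrium $\sigma$ of $G^\infty$.

In these terms, Levy's theorem says that some game has a singular learning process with a grain of truth. Our main result is:

**Theorem 2.3.** *Suppose that $F^*$ has non-empty interior and, if $N=2$, that $F^*\neq[m^1,M^1]\times[m^2,M^2]$. Then for every $\beta$ sufficiently close to $1$, there is a singular learning process with a grain of truth.*

For generic games the hypothesis is also necessary, and so is some patience.

**Theorem 2.4.** *Fix the players and action sets. For every $G$ outside a closed Lebesgue-null set:*

*(a) There is $\beta_0(G)>0$ such that for $\beta<\beta_0(G)$, every learning process converges.*

*(b) If some $v\in F$ has $v^i>m^i$ for all $i$, there is $\beta_1(G)<1$ such that for $\beta>\beta_1(G)$, there is a singular learning process with a grain of truth.*

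*(c) If there is no such $v$, then for every $\beta$, every learning process converges.*

The threshold in (a) cannot be made uniform over all generic games.

**Theorem 2.5.** *For each $\beta\in(0,1)$ there is a non-empty open set of two-player games, of size $(\lceil20/\beta\rceil+1)\times3$, each having a singular learning process with a grain of truth and pure actual strategies. Moreover, after each history that occurs, some finite stretch of the ensuing play has probability zero under every equilibrium.*

In a *repeated Bayesian game*, the players' types are drawn independently from finite or countable sets, each type having positive probability. A player is told his own type, and his payoff depends on that type and on the actions. Given a Bayesian equilibrium $\eta$ and a type profile $\mathbf t$, let $\eta(\mathbf t)$ be the profile actually played. We regard it as a profile of the complete-information game $G^\infty(\mathbf t)$.

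**Theorem 2.6.** *(a) For each $\beta\in(0,1)$ there is a two-player repeated Bayesian game with countably many types, and a Bayesian equilibrium $\eta$, such that $\eta(\mathbf t)$ is singular for every $\mathbf t$.*

*(b) If all type sets are finite, then for every Bayesian equilibrium $\eta$ there is a $\mathbf t$ for which the convergence in Definition 2.2 has positive $P_{\eta(\mathbf t)}$-probability.*

We do not determine what happens in a given game at intermediate discount factors. Nor do we classify the non-generic games outside the scope of Theorem 2.3.

## 3 Informal Construction Overview

- Play is divided into blocks. Randomisation takes place only at the first stage of a block, and is followed by a long pure sequence. To change continuation payoffs, an equilibrium must put probability on leaving these sequences.

- With two players, Player 1 takes a rare action with probability $p$. It leads to a boundary point of $F$, whose value he misjudges by about $p^2$. An equilibrium can supply the missing $p^2$ at that point only by leaving the sequence with probability of order $p$. The alternative is to adjust the ordinary branch by about $p^2$, but that branch occurs about $1/p$ times as often.

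- Thus each occurrence of the rare action involves a belief error of order $p^2$ and a distance from equilibrium of order $p$. We let $p$ decrease so that $\sum p_k^2<\infty=\sum p_k$.

- With three or more players, continuation payoffs let Players 1 and 2 bet on a coin tossed by Player 3, for a fee of order $\delta$. They are willing to bet because their beliefs differ by order $\delta$. Equilibrium players share their beliefs, so, in the spirit of Milgrom and Stokey (1982), they must be compensated. The statistical cost to the beliefs is of order $\delta^2$, while the distance from equilibrium is of order $\delta$.

## 4 The Stage Game

**Lemma 4.1.** *Let $N=2$ and assume the hypothesis of Theorem 2.3. There are $z\in F$, $s\in\{-1,1\}$ and $\rho\ge1$ with $m^1<z^1<M^1$, $z^2>m^2$, and*
$$s(v^1-z^1)\le\rho\,|v^2-z^2|\qquad\text{for all }v\in F.\tag{4.1}$$

*Proof.* Let $[f_-(y),f_+(y)]$ be the horizontal section of the polygon $F$ at height $y$. Both functions are piecewise linear, hence Lipschitz. On $I=(m^2,M^2)$ we have $f_-<f_+$, and $f_+>m^1$ somewhere on $I$.

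If $f_+$ is not identically $M^1$ on $I$, continuity gives $y\in I$ with $m^1<f_+(y)<M^1$. Take $z=(f_+(y),y)$ and $s=1$. Otherwise, since $F^*$ is not the rectangle, $f_-(y)>m^1$ for some $y\in I$. Take $z=(f_-(y),y)$ and $s=-1$. In both cases (4.1) follows from the Lipschitz property. □

We will use the following result of Fudenberg and Maskin (1991, Lemma 2).

**Lemma 4.2.** *Let $\varepsilon>0$. For all $\beta$ sufficiently close to $1$, every $v\in F$ with $v^i\ge m^i+\varepsilon$ for all $i$ is the payoff of a sequence of pure profiles, all of whose tails have payoffs within $\varepsilon$ of $v$ in each coordinate.*

The next lemma is a version of the self-generation argument of Abreu, Pearce and Stacchetti (1990) and Fudenberg, Levine and Maskin (1994). Here $B(z,\gamma)$ is a closed ball in the Euclidean norm $|\cdot|$.

**Lemma 4.3.** *Suppose $B(z,3\gamma)\subseteq F$, and that $\lambda=(1-\beta)/\beta$ satisfies $\lambda N<\gamma^2$. There is $\ell_0$ such that for each $v_1\in B(z,2\gamma)$ there are $a_t\in A$ and $v_t\in B(z,2\gamma)$ with $v_t=(1-\beta)r(a_t)+\beta v_{t+1}$ for all $t$, and $v_t\in B(z,\gamma)$ for all $t>\ell_0$.*

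*Proof.* Given $v_t\in B(z,2\gamma)$, choose $a_t$ with $\langle r(a_t)-z,v_t-z\rangle\ge3\gamma|v_t-z|$. Then $\langle r(a_t)-v_t,v_t-z\rangle\ge\gamma|v_t-z|\ge\frac12|v_t-z|^2$. Hence $v_{t+1}=v_t-\lambda(r(a_t)-v_t)$ satisfies
$$|v_{t+1}-z|^2\le(1-\lambda)|v_t-z|^2+\lambda^2N.$$
Since $\lambda N<\gamma^2<1$, iteration gives both assertions. □

**Lemma 4.4.** *Outside a closed null set of games, each player's payoffs are distinct, $F$ has non-empty interior, and one of the following holds:*

*(i) $F^*$ has non-empty interior.*

*(ii) $G$ has a strict equilibrium $a_*$, and the point mass at $a_*$ is the only $\mu\in\Delta(A)$ with $r(\mu)\ge m$.*

*Proof.* The exceptional set is semialgebraic, so if it is null, its closure is null too. Discarding a null set, assume that for every $d\le N$, the payoffs of any $d$ players at any $d+1$ distinct profiles form affinely independent vectors. This gives the first two assertions.

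Suppose (i) fails. Then $F$ misses the open orthant above $m$, so there is $\lambda\ge0$, $\lambda\ne0$, with $\lambda\cdot r(a)\le\lambda\cdot m$ for all $a$. Let $J$ be the support of $\lambda$, and let $B$ be the set of profiles at which equality holds. By affine independence, $|B|\le|J|$.

Any $\mu$ with $r(\mu)\ge m$ is supported on $B$ and satisfies $r^j(\mu)=m^j$ for all $j\in J$. Any $|B|-1$ of these equations determine $\mu$. So $\mu$ is unique, and it is the distribution of an equilibrium of $G$.

Suppose Player $i$ mixes in this equilibrium. We can choose the $|B|-1$ equations without using $j=i$. As $m^j$ depends only on $r^j$, it follows that $\mu$ lies in a finite set determined by $r^{-i}$. The indifference of Player $i$ then places $r^i$ in one of finitely many hyperplanes determined by $r^{-i}$. By Fubini's theorem such games form a null set. Outside it the equilibrium is pure, and it is strict because payoffs are distinct. □

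## 5 The Strategies and Beliefs

Assume the hypothesis of Theorem 2.3. We describe $\tau$ in *blocks*. When a block starts at a history $h$, play follows one of finitely many *words* (finite sequences of profiles) of a common length. The next block starts when the word ends.

A history is *on path* if it has positive $P$-probability. Except where stated otherwise, beliefs are correct on path. Off path, Player $i$ believes that the others play a fixed minmax profile against him forever, and he plays a stage best reply. An action that is not prescribed therefore gives him a subjective payoff of at most
$$(1-\beta)+\beta m^i\le m^i+(1-\beta).\tag{5.1}$$

### 5.1 Two players

Here distances between payoff vectors are in the supremum norm. Take $z,s,\rho$ from Lemma 4.1, and $\gamma>0$ with
$$6\gamma\le\min\{z^1-m^1,\ M^1-z^1,\ z^2-m^2\}.$$
Let $\beta$ be so large that $1-\beta\le\gamma^2/4$ and Lemma 4.2 applies with $\varepsilon=\gamma/4$. Fix two profiles $a,b$ that differ only in the action of Player 1. Put $p_k=\gamma/(2k)$, and choose $z_k\in F$ within $\gamma/6$ of $z$ such that
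$$(1-\beta)r^1(a)+\beta z_k^1=(1-\beta)r^1(b)+\beta z^1+sp_k^2.\tag{5.2}$$
This is possible because (5.2) prescribes $z_k^1$ within $\gamma^2$ of $z^1$, while $F$ is convex and extends at least $6\gamma$ to each side of $z$ in the first coordinate.

Let $c=(c_t)$ and $c^{(k)}=(c^{(k)}_t)$ be the sequences given by Lemma 4.2 for $z$ and $z_k$. The sequences $(a,c^{(k)})$ and $(b,c)$, and all their tails, have payoffs within $\gamma$ of $z$. Choose $\ell_k$ with
$$\beta^{\ell_k}\le p_k^2/(12\rho).\tag{5.3}$$

Blocks are grouped into *epochs* $k=1,2,\dots$. At the start of a block of epoch $k$, Player 1 randomises so that play follows

- the *ordinary word* $(a,c^{(k)}_1,\dots,c^{(k)}_{\ell_k})$ with probability $1-p_k$, after which epoch $k$ continues;
- the *rare word* $(b,c_1,\dots,c_{\ell_k})$ with probability $p_k$, after which epoch $k+1$ begins.

Replacing a tail of payoff $u$, after $j$ stages, by one of payoff $u'$ changes the total payoff by $\beta^j(u'-u)$. Hence any infinite concatenation of these words has payoff within $2\gamma$ of $z$, and each of its tails has payoff within $4\gamma$ of $z$.

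There is one exception to the convention on beliefs. Fix $\hat c\in A^2\setminus\{c_1^2\}$. At the second stage of the rare word of epoch $k$, Player 1 believes that Player 2 plays $\hat c$ with probability $\eta_k$, and $c_1^2$ otherwise. If $(c_1^1,\hat c)$ is played there, he expects her to repeat forever a mixed action against which his best payoff is $Y_0$, and he best-replies. Here $Y_0=M^1$ if $s=1$, and $Y_0=m^1$ if $s=-1$. Put
$$Y=(1-\beta)r^1(c_1^1,\hat c)+\beta Y_0.$$

Let $X_k$ be Player 1's payoff from repeating the ordinary word of epoch $k$ forever. Let $W_k$ be his payoff from $c_1,\dots,c_{\ell_k}$ followed by continuation payoff $X_{k+1}$. Define $\eta_k$ by
$$X_k=(1-\beta)r^1(b)+\beta\big[(1-\eta_k)W_k+\eta_kY\big].\tag{5.4}$$
By (5.2), $s[X_k-(1-\beta)r^1(b)-\beta W_k]$ is within $2\beta^{\ell_k}$ of $p_k^2$, so it lies in $(0,2p_k^2)$. Also $s(Y-W_k)\ge4\gamma$ and $\beta\ge\frac12$. Therefore
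$$0<\eta_k\le p_k^2/\gamma\le\gamma.\tag{5.5}$$

**Lemma 5.1.** *These strategies and beliefs form a learning process with a grain of truth.*

*Proof.* Assign Player 1 the value $X_k$ at the start of each block of epoch $k$, and compute values inside the words backwards, using his beliefs. By the definition of $X_k$ and by (5.4), both of his initial actions yield $X_k$. These values are bounded and satisfy the recursion for his subjective continuation payoffs, so they are those payoffs. On path they are within $4\gamma+\eta_k\le5\gamma$ of $z^1$, and hence at least $m^1+\gamma$.

Player 2's continuation payoffs on path are at least $z^2-4\gamma>m^2+\gamma$. By (5.1), both players are best-replying.

We have $Q^2=P$. Each epoch contains at most one rare word, so on path $P(h)/Q^1(h)\le\prod_k(1-\eta_k)^{-1}$. This product is finite by (5.5). □

### 5.2 Three or more players

Choose $B(z,3\gamma)\subseteq F^*$, let $\beta$ satisfy the condition of Lemma 4.3, and put $\theta=\gamma/8$. Label two actions of each of Players 1 and 2 as $0,1$, and two actions of Player 3 as $\pm1$. Fix one action for each other player.

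At the first stage of each block, Players 1, 2 and 3 mix equally between their two labelled actions, and the others play their fixed actions. Let $\xi_n$ be Player 3's action at the first stage of block $n$, and define
$$S_0=0,\qquad\delta_n=\frac{1-S_{n-1}^2}{4n},\qquad S_n=S_{n-1}+\delta_n\xi_n.$$
Then
$$1\pm S_n=(1\pm S_{n-1})\Big(1\pm\xi_n\frac{1\mp S_{n-1}}{4n}\Big),\tag{5.6}$$
so by induction $|S_n|<1$ and $0<\delta_n\le1/(4n)$.

Block $n$ starts with a *promise* $v\in B(z,\gamma)$, the first promise being $z$. For each of the eight possible first profiles $a$, set
$$g^1(a)=\theta a^1a^2(a^3-\delta_n),\qquad g^2(a)=\theta a^1a^2(-a^3-\delta_n),\qquad g^j(a)=0\quad(j\ge3).$$
Define $w(a)$ by
$$(1-\beta)r(a)+\beta w(a)=v+g(a).\tag{5.7}$$
Since $|w(a)-v|\le\frac{1-\beta}{\beta}\sqrt N+2\theta/\beta\le\gamma$, we have $w(a)\in B(z,2\gamma)$.

Choose $\ell\ge\ell_0$ with $\beta^\ell\le\theta\delta_n/16$. After $a$, play follows the first $\ell$ profiles that Lemma 4.3 gives for $v_1=w(a)$, with promises $v_t$. The next block starts with the promise $v_{\ell+1}\in B(z,\gamma)$.

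The only incorrect beliefs on path concern $\xi_n$. Player 1 believes that its conditional mean is $\delta_n$, and Player 2 believes that it is $-\delta_n$.

**Lemma 5.2.** *These strategies and beliefs form a learning process with a grain of truth, and $\sum_n\delta_n=\infty$ $P$-a.s.*

*Proof.* Under Player $i$'s belief, $g^i$ has mean zero given any of his prescribed first actions. By (5.7), the promises are therefore the subjective continuation payoffs, and the mixing players are indifferent. All promises to Player $i$ are at least $m^i+\gamma$. By (5.1), everyone is best-replying.

For $j\ge3$ we have $Q^j=P$. For $i=1,2$ and $h$ on path, there is an $n$ such that
$$\log\frac{Q^i(h)}{P(h)}=\sum_{k\le n}\log(1\pm\delta_k\xi_k)\ge\pm S_n-\sum_{k\le n}\delta_k^2\ge-2.$$
This gives the grain of truth.

Under $P$, the logarithm of the last factor in (5.6) is a martingale difference bounded by $1/(2n)$, plus a term $O(n^{-2})$. So both $1+S_n$ and $1-S_n$ have positive limits a.s. Hence so does $n\delta_n$. □

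## 6 Preliminary Estimates for a Single Block

For a block starting at $h$, define
$$\alpha(h,\sigma)=\sum_{\text{words }\omega}\sqrt{P_{\tau_h}(\omega)P_\sigma(\omega)},\qquad d(h)=1-\sup_\sigma\alpha(h,\sigma),$$
where the supremum is over all equilibria of $G^\infty$. The following results are proved in Appendix B. The first says that an equilibrium can move Player 1's payoff beyond the boundary point $z$ only at second order.

**Lemma 6.1.** *Let $N=2$ and let $z,s,\rho$ be as in Lemma 4.1. Let $c$ be a pure sequence with payoff $z$. If an equilibrium $\sigma$ has payoff $w$ and $P_\sigma(c_1,\dots,c_\ell)=1-q>0$, then*
$$s(w^1-z^1)\le2\rho q^2+2\rho\beta^\ell.$$

**Proposition 6.2.** *In Section 5.1, each block of epoch $k$ has $d(h)\ge p_k^2/(16\rho)$.*

**Proposition 6.3.** *In Section 5.2, block $n$ has $d(h)\ge\theta\delta_n/544$.*

## 7 Proof of No Convergence to Equilibrium

*Proof of Theorem 2.3.* By Lemmas 5.1, 5.2 and A.3, it suffices to show that the sum of $d(h)$ over successive blocks diverges $P$-a.s. For $N\ge3$, this follows from Proposition 6.3 and Lemma 5.2.

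For $N=2$, let $n_k$ be the number of blocks in epoch $k$. These numbers are independent and geometric with parameters $p_k$. The indicators $I_k$ of the events $\{n_k\ge1/(2p_k)\}$ are thus independent, with means at least $\frac12$. The series $\sum_kp_kI_k$ has divergent mean and summable variances, so it diverges a.s. By Proposition 6.2,
$$\sum d(h)\ge\frac1{16\rho}\sum_kn_kp_k^2\ge\frac1{32\rho}\sum_kp_kI_k=\infty.\qquad\square$$

*Proof of Theorem 2.4(b).* Take $G$ as in Lemma 4.4. Since $F$ has non-empty interior and meets the open orthant above $m$, $F^*$ has non-empty interior. For $N=2$ it is not the excluded rectangle, because only one point of $F$ has first coordinate $M^1$. Apply Theorem 2.3. □

## 8 Proof of Convergence in the Other Generic Cases

Fix a learning process. Let $V^i(h)\in[m^i,1]$ be Player $i$'s optimal continuation value against his beliefs, and put $e(h)=\max_i\|\tilde\tau^i(h)-\tau(h)\|$. By Theorem A.1 and (A.1),
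$$\sum_te(h_t)^2<\infty\qquad P\text{-a.s.}\tag{8.1}$$

*Proof of Theorem 2.4(a).* **Step 1: the stage game.** Let $x$ be an equilibrium of $G$ with support $S=\prod_iS^i$, and fix $s^i\in S^i$. For $g:A\to\mathbb R^N$ and mixed profiles $y$ supported in $S$, put
$$\Phi_g(y)=\Big((r+g)^i(a^i,y^{-i})-(r+g)^i(s^i,y^{-i})\Big)_{i,\ a^i\in S^i\setminus\{s^i\}}.$$
The equilibrium is *regular* if all actions outside $S^i$ are strictly inferior against $x^{-i}$, for each $i$, and the derivative of $\Phi_0$ at $x$ is invertible. Outside a closed null set of games, the equilibria are finite in number and all regular (Harsanyi, 1973; van Damme, 1991, Ch. 2). Take such a game. Below, $C$ denotes constants depending only on $G$.

By the implicit function theorem and compactness, there are $0<\kappa'\le\kappa$ such that every $3\kappa'$-equilibrium of $G$ is within $\kappa$ of an equilibrium, and the following hold for each equilibrium $x$ and all $\|g\|_\infty\le\kappa'$. Let $U_x$ be the set of mixed profiles supported in $S$ and within $\kappa$ of $x$.

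1. Each $y\in U_x$ gives probability at least $\kappa$ to each element of $S$.
2. At profiles within $2\kappa$ of $x$, actions outside $S^i$ are strictly worse in $r+g$ than those in $S^i$.
3. $\Phi_g$ has a zero $\varphi_x(g)\in U_x$, and $\|y-\varphi_x(g)\|\le C\|\Phi_g(y)\|_\infty$ for all $y\in U_x$.

Thus $\varphi_x(g)$ is an equilibrium of $r+g$, and it is Lipschitz in $g$.

**Step 2: an exact equilibrium.** Put $b=\beta/(1-\beta)$ and assume $b\le\kappa'$. Call $h$ *good* if it is on path and $e(h)\le\kappa'$. At a good $h$, Player $i$ best-replies to his belief in the game $r+bV(h,\cdot)$. So $\tau(h)$ is a $3\kappa'$-equilibrium of $G$, and is within $\kappa$ of an equilibrium $x_h$. By property 2, $\tau(h)\in U_{x_h}$. At all other histories let $x_h$ be an arbitrary equilibrium of $G$.

Consider the following equations for a function $W$ from histories to $[0,1]^N$:
$$\sigma(h)=\varphi_{x_h}\big(bW(h,\cdot)\big),\qquad W(h)=\sum_a\sigma(h)[a]\big((1-\beta)r(a)+\beta W(h,a)\big).$$
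The right-hand side of the second equation is Lipschitz in $W$, in the supremum norm, with constant $\beta+Cb$. For small $\beta$ there is therefore a solution. By the one-shot deviation principle, $\sigma$ is a subgame-perfect equilibrium.

**Step 3: comparison.** Let $D(h)=\|V(h)-W(h)\|_\infty$, and let $D^+(h)$ be the maximum of $D(h,a)$ over the support of $\tau(h)$. At a good $h$, each player is indifferent on his support, against his belief, in $r+bV(h,\cdot)$. Hence $\|\Phi_{bW(h,\cdot)}(\tau(h))\|_\infty\le C(e(h)+bD^+(h))$, and property 3 gives
$$\|\tau(h)-\sigma(h)\|\le C\big(e(h)+bD^+(h)\big).\tag{8.2}$$
Comparing the recursions for $V$ and $W$, we get
$$D(h)\le e(h)+\beta D^+(h)+\|\tau(h)-\sigma(h)\|\le C\big(e(h)+bD^+(h)\big).$$

Put $R_t=E_P[D(h_{t+1})^2\mid h_t]$. If $h_t$ is good, property 1 gives $D^+(h_t)^2\le R_t/\kappa$. If not, $D(h_t)\le1\le e(h_t)/\kappa'$. So for $\beta$ below a threshold depending only on $G$,
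$$D(h_t)^2\le Ce(h_t)^2+\tfrac12R_t.$$
Fix $K$, and let $T$ be the first $t$ with $\sum_{u\le t}e(h_u)^2>K$. For every $n$,
$$E\sum_{t<T\wedge n}R_t=E\sum_{t<T\wedge n}D(h_{t+1})^2\le1+E\sum_{t<T\wedge n}D(h_t)^2\le1+CK+\tfrac12E\sum_{t<T\wedge n}R_t.$$
Thus $\sum_tR_t<\infty$ a.s. on $\{T=\infty\}$. Letting $K\to\infty$ and using (8.1), this sum is finite a.s. By (8.2), the sum of $\|\tau(h_t)-\sigma(h_t)\|^2$ over the good $h_t$ is finite a.s.

**Step 4: merging.** Let $\sigma'$ equal $\sigma$ at good histories and $\tau$ elsewhere. Then $\sigma'$ and $\tau$ have the same supports. Step 3, property 1, (A.1) and Theorem A.1 give $P\ll P_{\sigma'}$. By Theorem A.2, $\|P_{\tau_{h_t}}-P_{\sigma'_{h_t}}\|\to0$ a.s.

Let $B_t$ be the event that $h_u$ is not good for some $u\ge t$. By (8.1), these events decrease to a $P$-null set. Lévy's zero–one law gives $\limsup_tP(B_t\mid h_t)\le1_{B_u}$ for each $u$, so $P(B_t\mid h_t)\to0$ a.s. Hence also $P_{\sigma'}(B_t\mid h_t)\to0$ $P$-a.s. Since $\sigma$ and $\sigma'$ agree at good histories,
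$$\|P_{\sigma'_{h_t}}-P_{\sigma_{h_t}}\|\le2P_{\sigma'}(B_t\mid h_t)\to0.$$
Each $\sigma_{h_t}$ is an equilibrium, so the process converges. □

*Proof of Theorem 2.4(c).* We are in case (ii) of Lemma 4.4. All limits below hold $P$-a.s. Let $\mu_t\in\Delta(A)$ be the expected discounted frequency of profiles under $\tau_{h_t}$. By Theorem A.2, $V(h_t)-r(\mu_t)\to0$. As $V\ge m$, every limit point of $(\mu_t)$ is the point mass at $a_*$. Since $\mu_t\ge(1-\beta)\tau(h_t)$, we obtain
$$\tau(h_t)\to a_*,\qquad\tilde\tau^i(h_t)\to a_*,\qquad V(h_t)\to r(a_*).$$

Let $\gamma>0$ be the least loss from a unilateral pure deviation at $a_*$. If Player $i$ gives positive probability to $a^i\ne a_*^i$ at $h_t$, then with $a=(a^i,a_*^{-i})$,
$$V^i(h_t)=(1-\beta)r^i(a)+\beta V^i(h_t,a)+o(1).$$
For large $t$ this forces $V^i(h_t,a)\ge r^i(a_*)+(1-\beta)\gamma$.

Let $E_t$ be the event $\|V(h_{t+1})-r(a_*)\|_\infty\ge(1-\beta)\gamma$. For large $t$,
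$$P(E_t\mid h_t)\ge P(\text{exactly one player departs from }a_*\mid h_t)\ge\tfrac12P(a_t\ne a_*\mid h_t).$$
Only finitely many $E_t$ occur. Applying the conditional Borel–Cantelli lemma in both directions, $a_t=a_*$ for all large $t$. As in Step 4, the conditional probability that $a_*$ is played forever tends to $1$. This is the play of an equilibrium. □

**Remark 8.1.** The exception in Theorem 2.3 is needed. Let $A^i=\{0,1\}$ and $r(a^1,a^2)=(a^2,a^1)$, so that $F^*=[0,1]^2$. Take any learning process. Obtain $\pi(h)$ from $h$ by going through the stages in order, and replacing each action of Player 1 that is not subjectively optimal after the modified past by a fixed one that is. Put $\sigma^2(h)=\tau^{1,2}(\pi(h))$, and define $\sigma^1$ symmetrically.

Since $r^1$ does not depend on $a^1$, every action of Player 1 satisfies the Bellman equation for $V^1\circ\pi$ against $\sigma^2$. The same holds for Player 2, so $\sigma$ is an equilibrium. On path, $\sigma=(\tau^{2,1},\tau^{1,2})$, and so, in the notation of Appendix A, $H(\tau(h),\sigma(h))\le\sum_iH(\tau(h),\tilde\tau^i(h))$. Theorems A.1 and A.2 now give convergence, for every $\beta$. This combines the exchange of beliefs in Kalai and Lehrer (1993b) with the belief-free idea of Ely and Välimäki (2002).

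## 9 An Example for Each Discount Factor

Fix $\beta\in(0,1)$ and put $K=\lceil20/\beta\rceil$. Player 1 chooses $k\in\{0,\dots,K\}$, and Player 2 chooses $L$, $C$ or $R$. Let $G_0$ be the game

| | $L$ | $C$ | $R$ |
|---|---|---|---|
| $k$ | $k/K,\ 1$ | $1,\ 0$ | $1-\frac1{2\beta},\ 0$ |

Let $G$ be any game whose payoffs differ from these by less than $\zeta=\beta(1-\beta)/40$. Put
$$\Lambda=\max r^1-\min r^1,\qquad c=\frac{1-\beta}{10},\qquad u_*=(1-\beta)\max_kr^1(k,L)+\beta m^1.$$
Then $|u_*-\frac12|<\zeta$. Player 1 can secure $u_*$ whenever Player 2 is sure to play $L$ at the current stage.

For each $u\in[u_*-c,u_*+c]$ there are $k$ and $u'\in[u_*,u_*+c]$ with
$$u=(1-\beta)r^1(k,L)+\beta u',\qquad r^1(k,L)\le\tfrac23.\tag{9.1}$$
Indeed, as $u'$ varies, the required value of $r^1(k,L)$ covers an interval of length $\beta/10$ inside $[\frac14,\frac23]$. Consecutive values of $r^1(k,L)$ differ by at most $1/K+2\zeta\le\beta/10$.

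We define the *schedule* of deficit $\varepsilon\in[0,c]$ and length $\ell\ge2$ as follows. Start from $u_1=u_*-\varepsilon$, and iterate (9.1) to obtain actions $k_1,\dots,k_{\ell-1}$ and targets $u_2,\dots,u_\ell$. Finish with $k_\ell=K$.

**Lemma 9.1.** *(a) Let Player 1 play schedules in succession, each of which may depend on the history at its start. Let Player 2 play $L$, except that at the first stage of each schedule she plays $C$ with a conditional probability $\eta$ such that the deficit is at most $c\eta$. Let her minmax him forever if he departs from a schedule. Then Player 1 is best-replying.*

*(b) Suppose $j<\ell$ and $\Lambda\beta^j<\varepsilon$. Let $g$ be a history of length $j$ in which Player 1 plays $k_1,\dots,k_j$. If in an equilibrium $\sigma$ Player 2 plays $L$ with probability one at every proper prefix of $g$, then $P_\sigma(g)=0$.*

*Proof.* (a) Each target is at most $(1-\beta)$ times the stage payoff plus $\beta$ times the next target. Before the last stage of a schedule, this follows from (9.1) and $r^1(k_1,C)>r^1(k_1,L)$. At the last stage, it follows from $u_*+c\le(1-\beta)r^1(K,L)+\beta(u_*-c)$. By iteration, continuation payoffs are at least the targets.

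At any stage but the first, the target is at least $u_*$, and a deviation yields at most $u_*$. At the first stage, conforming yields at least $u_*-\varepsilon+(1-\beta)\eta(\frac13-\zeta)$, and deviating yields at most $u_*+2\zeta(1-\beta)\eta$. Since $\varepsilon\le c\eta$ and $\frac13-3\zeta>\frac1{10}$, conforming is optimal.

(b) If $P_\sigma(g)>0$, it is optimal for Player 1 to follow $g$. His equilibrium payoff is then at most $u_1+\Lambda\beta^j<u_*$. But he can secure $u_*$. □

Choose integers $\ell_n\ge1$ with
$$\Lambda\beta^{\ell_n}<c\,2^{-n}.\tag{9.2}$$

*Proof of Theorem 2.5.* Regardless of history, Player 1 plays in succession the schedules of deficit $c2^{-n}$ and length $2\ell_n$, for $n=1,2,\dots$. Player 2 plays $L$, and minmaxes him forever if he departs from them. Her belief is correct, and she is best-replying. His belief is correct except that he expects $C$ with probability $2^{-n}$ at the start of schedule $n$. He is best-replying by Lemma 9.1(a). He assigns probability $\prod_n(1-2^{-n})>0$ to the actual play, so there is a grain of truth.

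In any equilibrium, Player 2 plays $L$ at every history reached. Indeed, playing $L$ forever gives her at least $1-\zeta$, while any other action gives at most $\beta+\zeta$. By Lemma 9.1(b), applied to continuation equilibria, a history containing one of the schedules in full has probability zero under every equilibrium. □

## 10 The Bayesian Game

*Proof of Theorem 2.6(a).* **The game.** Player 1 has one type. He chooses a pair $(k,y)$ with $y\in\{0,1\}$. His payoff is that of $G_0$ and does not depend on $y$, so Lemma 9.1 still applies.

The types of Player 2 are the midpoints of the intervals removed from $[0,1]$ in constructing the Cantor set. Enumerate them as $x_1,x_2,\dots$, and give $x_n$ probability $2^{-n}$. For each type $x$, the set of larger types is non-empty, has no least element, and has infimum strictly above $x$. Type $x$ receives $y$ from $L$, $x$ from $C$, and $0$ from $R$.

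**The equilibrium.** Block $n$ has length $2\ell_n$. At its first stage, Player 1 plays $y=1$ with probability $x_n$, and type $x$ plays $C$ if $x\ge x_n$ and $L$ otherwise. At its other stages, $y=1$ and Player 2 plays $L$.

In the coordinate $k$, Player 1 follows a schedule of length $2\ell_n$. Its deficit is $c2^{-n}$ if Player 2's actions in the earlier blocks agree with those of type $x_n$, and is $0$ otherwise. If he departs from a schedule, all types play $R$ forever.

Player 2 cannot influence the process $y$, and on path each type plays a stage best reply. So each type is best-replying. Whenever the deficit is positive, type $x_n$ has posterior probability at least $2^{-n}$ and plays $C$. So Player 1 is best-replying by Lemma 9.1(a).

**Singularity.** Fix the true type $x$. Call $n$ a *record* if $x_n>x$ and no $x_j$ with $j<n$ lies in $(x,x_n)$. There are infinitely many records, and there is $\gamma>0$ with $x+\gamma\le x_n\le1-\gamma$ for all of them.

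At a record $n$, types $x$ and $x_n$ have acted identically so far, so the deficit is $c2^{-n}$. The block has two words, of probabilities $x_n$ and $1-x_n$, and Player 2 plays only $L$ in both. By Lemma A.3, it suffices to show that $d(h)$, computed in $G^\infty(x)$, is bounded away from zero over the blocks of large records.

Suppose not. Then along a subsequence of records there are equilibria $\sigma_n$ that give the two words probabilities $x_n+o(1)$ and $1-x_n+o(1)$. Both are bounded away from zero, and their sum tends to $1$. So, conditional on any non-empty prefix of either word, $\sigma_n$ completes that word with probability $1-o(1)$, uniformly in the prefix.

Since $\ell_n\to\infty$, Player 2's equilibrium continuation payoff at each prefix of length less than $\ell_n$, including the empty one, is at least
$$(1-\beta)x_n+\beta-o(1).$$
Playing $C$ or $R$ gives her at most $(1-\beta)x+\beta$. As $x_n\ge x+\gamma$, for large $n$ she plays $L$ with probability one at all these prefixes. By (9.2) and Lemma 9.1(b), the words then have probability zero, a contradiction. □

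*Proof of Theorem 2.6(b).* Let $T^i(h)$ be the set of types of Player $i$ that give positive probability to all of his actions in $h$. Let $\sigma^i(h)$ be the posterior average of the mixed actions of these types, and let it be arbitrary if $T^i(h)$ is empty. Types are independent, so each type of Player $i$ is best-replying to $\sigma^{-i}$.

Among histories with $P_\sigma(h)>0$, choose $h^*$ minimising $\sum_i|T^i(h)|$, and take $\mathbf t\in\prod_iT^i(h^*)$. The sets $T^i$ can only shrink as a history is extended. Hence they are constant on all extensions of $h^*$ of positive $P_\sigma$-probability.

Consequently, each such history is reached by type $\mathbf t^i$ against $\sigma^{-i}$, and each action that $\sigma^i$ uses there is also used by type $\mathbf t^i$. That action therefore attains the maximum in this type's Bellman equation. It follows that $\sigma_{h^*}$ is an equilibrium of $G^\infty(\mathbf t)$.

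The profile $\mathbf t$ has positive posterior probability at $h^*$, so $P_{\eta(\mathbf t)_{h^*}}\ll P_{\sigma_{h^*}}$. By Theorem A.2, convergence holds almost surely on the event that $h^*$ occurs, and this event has positive probability under $\eta(\mathbf t)$. □

## Appendix A: Probabilistic Tools

For distributions $p,q$ on a finite set, let
$$H(p,q)=1-\sum_a\sqrt{p[a]q[a]}=\tfrac12\sum_a\big(\sqrt{p[a]}-\sqrt{q[a]}\big)^2.$$
Then
$$\|p-q\|^2\le8H(p,q),\qquad H(p,q)\le\|p-q\|^2/(2\kappa).\tag{A.1}$$
The first inequality always holds, by Cauchy–Schwarz. The second holds when $p$ and $q$ have the same support and $p\ge\kappa$ on it.

**Theorem A.1** (Shiryaev, 1995, Sec. VII.6, Theorem 4, extending Kakutani, 1948). *Suppose $P_\tau(h)>0$ implies $P_\sigma(h)>0$. Then $P_\tau\ll P_\sigma$ if and only if $\sum_tH(\tau(h_t),\sigma(h_t))<\infty$ $P_\tau$-a.s.*

**Theorem A.2** (Blackwell and Dubins, 1962). *If $P_\tau\ll P_\sigma$, then $\|P_{\tau_{h_t}}-P_{\sigma_{h_t}}\|\to0$ $P_\tau$-a.s.*

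**Lemma A.3.** *Let the play of a profile $\tau$ be divided into blocks, and define $d(h)$ as in Section 6. If the sum of $d(h)$ over successive blocks diverges $P_\tau$-a.s., then $\tau$ is singular.*

*Proof.* Fix $h$ with $P_\tau(h)>0$ and an equilibrium $\sigma$. Under $P_{\tau_h}$, let $(h,g_0),(h,g_1),\dots$ be the successive histories at which blocks start. Put $d_n=d(h,g_n)$ and $Z_n=P_\sigma(g_n)/P_{\tau_h}(g_n)$.

If $Z_n>0$, then $\sigma_{g_n}$ is an equilibrium, so
$$E\big[\sqrt{Z_{n+1}}\mid g_n\big]\le(1-d_n)\sqrt{Z_n}.$$
This also holds if $Z_n=0$. Hence $\sqrt{Z_n}\exp(\sum_{k<n}d_k)$ is a non-negative supermartingale, and has a finite limit a.s. Since $\sum_nd_n=\infty$ a.s., $Z_n\to0$ a.s.

The likelihood ratios converge $P_{\tau_h}$-a.s. to the density of the absolutely continuous part of $P_\sigma$ with respect to $P_{\tau_h}$. This density is therefore zero. □

## Appendix B: Proofs from Section 6

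*Proof of Lemma 6.1.* Realise each $\sigma^i$ by drawing in advance, independently, an action for every history. Say that Player $i$ *conforms* if his draws agree with $c_1,\dots,c_\ell$ along that sequence. The two events are independent, with probabilities $1-q_i$, where $(1-q_1)(1-q_2)=1-q$. In particular $q_i\le q$.

Let $U\in F$ be the expected payoff given that both conform. Then $\|U-z\|_\infty\le\beta^\ell$. Almost every pure strategy drawn by Player $i$ is a best reply. So conditioning on whether he conforms leaves his expected payoff equal to $w^i$. If $q_2=0$, this gives $w^1=U^1$, and we are done.

Otherwise, let $U'\in F$ be the expected payoff given that only Player 1 conforms. Then
$$w^1=(1-q_2)U^1+q_2U'^1,\qquad|U^2-w^2|\le q_1,\qquad|U'^2-w^2|\le q_1.$$
Hence $|U'^2-z^2|\le2q+\beta^\ell$. Applying (4.1) to $U'$,
$$s(w^1-z^1)\le\beta^\ell+q\rho(2q+\beta^\ell)\le2\rho q^2+2\rho\beta^\ell.\qquad\square$$

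*Proof of Proposition 6.2.* Write $p=p_k$ and $\ell=\ell_k$. Fix an equilibrium $\sigma$ and put $\alpha=\alpha(h,\sigma)$. It suffices to show that $\alpha^2\le1-p^2/(8\rho)$. If one of the two words has $P_\sigma$-probability zero, then $\alpha^2\le1-p$, which is enough. So assume both have positive probability.

Let $x$ be the probability that Player 2 does not play $a^2=b^2$ at the first stage. Let $q_a,q_b$ be the conditional probabilities of not completing the word after $a$ and after $b$. By Cauchy–Schwarz,
$$\alpha^2\le(1-x)\big(1-(1-p)q_a-pq_b\big).\tag{B.1}$$

Let $w_a,w_b$ be the payoffs of the equilibria $\sigma_a,\sigma_b$. Player 1 is indifferent between $a^1$ and $b^1$, so
$$\big|(1-\beta)(r^1(a)-r^1(b))+\beta(w_a^1-w_b^1)\big|\le2x.$$
Also $|w_a^1-z_k^1|\le q_a+\beta^\ell$, and Lemma 6.1 gives $s(w_b^1-z^1)\le2\rho q_b^2+2\rho\beta^\ell$. Substituting these three bounds in (5.2),
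$$p^2\le2x+q_a+2\rho q_b^2+3\rho\beta^\ell.$$
By (5.3), the last term is at most $p^2/4$. Therefore $x\ge p^2/8$, or $q_a\ge p^2/4$, or $q_b\ge p/\sqrt{8\rho}$. In each case (B.1) gives $\alpha^2\le1-p^2/(8\rho)$. □

*Proof of Proposition 6.3.* Write $\delta=\delta_n$. Fix an equilibrium $\sigma$ and put $\alpha=\alpha(h,\sigma)$. If one of the eight words has $P_\sigma$-probability below $\frac1{16}$, then
$$1-\alpha\ge\tfrac12\big(8^{-1/2}-\tfrac14\big)^2>\tfrac1{200},$$
which is enough. So assume each has probability at least $\frac1{16}$, and let $1-q$ be their total probability.

Given any of the eight first profiles $a$, the probability of not completing its word is at most $16q$. By (5.7), the expected payoff under $\sigma$ given $a$ is within $16q+\beta^\ell$ of $v+g(a)$ in each coordinate.

Condition each player's first action under $\sigma$ on being one of his prescribed actions. Let $y_1,y_2$ be the resulting probabilities that Players 1 and 2 play $1$, and let $\bar\xi$ be the resulting mean of Player 3's action. Then $y_1,y_2\ge\frac14$.

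The opponents of Player 1 all use prescribed first actions with probability at least $1-q$. So his payoff from the first action $a^1\in\{0,1\}$ is within $17q+\beta^\ell$ of $v^1+a^1\theta y_2(\bar\xi-\delta)$. He uses both actions, and is therefore indifferent. The same reasoning applies to Player 2. We obtain
$$\tfrac\theta4|\bar\xi-\delta|\le34q+2\beta^\ell,\qquad\tfrac\theta4|\bar\xi+\delta|\le34q+2\beta^\ell.$$
Adding gives $\theta\delta/2\le68q+4\beta^\ell$. Since $\beta^\ell\le\theta\delta/16$, we have $q\ge\theta\delta/272$. By Cauchy–Schwarz, $\alpha\le\sqrt{1-q}\le1-\theta\delta/544$. □
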